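\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\voter}{\textsc{Voter}}
\newcommand{\choices}{2-\textsc{Choices}}
\newcommand{\maj}[1]{$#1$-\textsc{Majority}}

\title{Which Consensus Rules Are Fast?\\
A Classification of Conformist Rules, and Undecidability in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider consensus processes on the complete graph of $n$ nodes. In every round, each node samples a constant number of nodes and adopts one of the colors it sees. Nodes have no further memory, and they follow a fixed randomized rule that can only test colors for equality. Berenbrink et al.\ (PODC 2017) showed that two such rules, \choices{} and \maj{3}, differ in speed by a polynomial factor, and they proposed to classify further processes by comparing them with each other.

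We give this classification for all \emph{conformist} rules: those that, on every kind of sample, favor frequent colors at least as much as \voter{} does. The worst-case expected consensus time of such a rule is either infinite or $n^{\theta}$ up to logarithmic factors, and $\theta$ is read off the rule by an explicit formula. The exponents that occur are exactly
\[
\tfrac12,\ \tfrac23,\ \tfrac34,\ \dots \qquad\text{and}\qquad 1,\ 2,\ 3,\ \dots
\]
We then show that no effective classification covers all rules. For a sufficiently large fixed sample size, no algorithm can distinguish rules with expected consensus time $O(\sqrt n\log^2 n)$ from every configuration from rules with expected consensus time $e^{\Omega(n)}$ from $n$ distinct colors. The dominance relation of Berenbrink et al.\ is undecidable as well.
\end{abstract}

\section{Introduction}

In a \emph{consensus process}, each of $n$ anonymous nodes holds a color. In every synchronous round, each node looks at a constant number of random nodes and applies an \emph{update rule}, which selects a sampled color or the node's own. Colors can be compared only for equality. The process ends when one color remains. There may be as many as $n$ colors at the start, in which case the process elects a leader.

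Berenbrink, Clementi, Els\"asser, Kling, Mallmann-Trenn and Natale~\cite{BCEKMN17} found that a small change to a rule can have a large effect. Their two rules are the case $r=2$ of the following pair.
\begin{itemize}
\item $\textsc{Ignore}_r$: Sample $r$ nodes. If they agree, take their color. If not, keep your own.
\item $\textsc{Comply}_r$: Sample $r$ nodes. If they agree, take their color. If not, copy one more sample.
\end{itemize}
Here $\textsc{Ignore}_2$ is \choices{} and $\textsc{Comply}_2$ is \maj{3}. The two have the same one-round expectation, yet the first needs almost linear time and the second is polynomially faster. The proof in~\cite{BCEKMN17} compares \maj{3} with \voter{}, the rule that copies a single sample. Its authors hoped that such comparisons would lead to a classification of consensus processes.

This paper asks how far that program can go. \emph{Given the finite table that describes a rule, can one tell how fast the rule reaches consensus?} For a large class that contains all the rules above, we answer this with a formula. For arbitrary rules, we show that the question is undecidable.

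\subsection{Related Work}

\paragraph{\maj{3} and \choices{}.}
The bounds of~\cite{BCEKMN17} are $\tilde O(n^{3/4})$ for \maj{3} and $\Omega(n/\log n)$ for \choices{}. Ghaffari and Lengler~\cite{GL18} improved the first to $\tilde O(n^{2/3})$. Shimizu and Shiraga~\cite{SS25} determined the worst-case times, $\tilde\Theta(\sqrt n)$ and $\tilde\Theta(n)$, along with their dependence on the number of colors. We borrow their use of the squared Euclidean norm as a submartingale. D'Archivio~\cite{DAr26} expressed both times through the largest initial support.

\paragraph{Families of rules.}
The closest work is by d'Amore, Rybicki, Shimizu, Shiraga and Vacus~\cite{dRSSV26}. They prove an upper bound of $\tilde O(1+\sqrt n/h)$ for \maj{h}, which adopts a most frequent color among $h\ge3$ samples. They also prove that no color-symmetric rule with $h$ samples is faster by more than logarithmic factors. Their bounds allow growing $h$ and depend on the initial configuration, which ours do not. They identify the best possible speed, whereas we determine the speed of each conformist rule. Earlier, Becchetti et al.~\cite{BCNPST17} studied which three-input rules preserve a plurality. General families of rules have also been analyzed for two colors~\cite{SY18,BP26,Mos26}. In particular, Mossel~\cite{Mos26} relates the consensus time of monotone binary rules to their behavior near unanimity. Our endgame parameters play a similar role.

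\paragraph{Undecidable inequalities.}
Hatami and Norine~\cite{HN11} used Hilbert's tenth problem to show that inequalities between graph homomorphism densities are undecidable. Blekherman, Raymond and Wei~\cite{BRW24} and Acevedo, Blekherman, Debus and Riener~\cite{ABDR} obtained such results from power sums in several families of variables. The idea of forcing integrality through a polynomial inequality comes from this line of work. We need a version with one family of variables and with control over where the inequality fails, and we prove it directly.

\subsection{Contribution \& Approach}

Informally, a rule is \emph{conformist} if on every kind of sample it favors the frequent colors at least as much as \voter{} does. This is a finite list of linear inequalities in the rule's probabilities (Definition~\ref{def:conformist}). The following statement summarizes Theorems~\ref{thm:class} and~\ref{thm:reduction} and Corollary~\ref{cor:undecidable}.

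\begin{theorem}[Simplified]\label{thm:simple}
Consider rules with constant sample size that do not depend on $n$.
\begin{enumerate}[(a)]
\item The worst-case expected consensus time of a conformist rule is infinite or $\tilde\Theta(n^\theta)$, with $\theta$ given by an explicit formula. The set of exponents is $\{1-1/r : r=2,3,\dots\}\cup\{1,2,3,\dots\}$.
\item There is a constant $H_0$ such that no algorithm, given a rule with at most $H_0$ samples and rational probabilities, distinguishes the following two cases:
\begin{itemize}
\item the expected consensus time is $O(\sqrt n\log^2n)$ from every configuration;
\item the expected consensus time is $e^{\Omega(n)}$ from the $n$-color configuration.
\end{itemize}
\end{enumerate}
\end{theorem}

For example, $\textsc{Comply}_r$ takes $\tilde\Theta(n^{1-1/r})$ rounds and $\textsc{Ignore}_r$ takes $\tilde\Theta(n^{r-1})$. So the separation in~\cite{BCEKMN17} is the first of an infinite sequence, and these rules already exhibit every exponent that a conformist rule can have. In part (b), the first case is optimal up to logarithmic factors.

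\paragraph{Approach.}
For part (a), we write the expected step of a conformist rule as a flow from smaller to larger colors. Both this flow and the sampling noise decrease every symmetric concave function of the configuration. We find one such function for which, in every configuration, at least one of the two effects is large. The same short argument then covers the $n$-color start, exact ties, and the removal of the last dissenters. The matching lower bound holds for every rule.

For part (b), we store a tuple of integers as the \emph{numbers of colors} of certain sizes. The rule resembles \maj{3} until one color holds about $90\%$ of the nodes. There the process meets a gate, which closes only if the remaining colors encode a solution of a given Diophantine equation. If there is no solution, the process crosses the gate quickly. If there is one, the rule has a trap that holds the process for exponential time. A deterministic orbit leads into the trap from arbitrarily close to the $n$-color configuration. The trap is therefore entered with probability $e^{-o(n)}$, which makes the expected time exponential.

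\section{Consensus Model \& Technical Framework}

\subsection{Model and Notation}

A \emph{configuration} is a vector $x$, where $x_i$ is the fraction of the $n$ nodes that have color $i$. We write $x'$ for the configuration one round later and $\alpha(x)=\E[x']$. Samples are uniform and independent, and a node may sample itself.

\begin{definition}[Rules]
A \emph{rule} reads $H$ input colors. It is \emph{oblivious} if all inputs are samples. It is \emph{self-aware} if input $1$ is the node's own color and the others are samples. The \emph{pattern} of the inputs is the partition of $\{1,\dots,H\}$ into classes of equal color, and its \emph{shape} is the multiset of class sizes. The rule assigns to each pattern a probability distribution on its classes. Each node independently draws a class and adopts its color.
\end{definition}

Oblivious rules are AC-processes in the sense of~\cite{BCEKMN17}. For a rule $R$, let $T_R(n)$ be the largest expected consensus time over all initial configurations. Rules do not depend on $n$, and $n$ is sufficiently large. The positive constants $c,C$ and those in asymptotic notation may depend on the rule.

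\subsection{Comparing a Rule with \voter{}}

A rule \emph{dominates} \voter{}~\cite[Definition~2]{BCEKMN17} if $\alpha(x)$ majorizes $x$ for every configuration $x$. That is, for each $l$, the $l$ largest entries of $\alpha(x)$ have at least the sum of the $l$ largest entries of $x$. We require this for all $n$. The next definition makes the same comparison one shape at a time.

\begin{definition}[Conformist Rules]\label{def:conformist}
Apply the rule to a uniformly random pattern of shape $\lambda$, and set
\[
\Delta_\lambda(r)=\Pr[\text{the chosen class has size at least }r]-\frac1H\sum_{e\in\lambda,\ e\ge r}e .
\]
The rule is \emph{conformist} if $\Delta_\lambda(r)\ge0$ for all $\lambda$ and $r$. A shape $\lambda$ is \emph{biased} if some $\Delta_\lambda(r)$ is nonzero.
\end{definition}

For instance, every self-aware rule that never switches to a color that is rarer among its inputs than its own is conformist. For a self-aware rule, call a shape \emph{active} if on some pattern of that shape the node changes color with positive probability.

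\begin{definition}[Exponent of a Rule]
The \emph{opening cost} of a shape is $H$ minus its number of classes. The \emph{endgame cost} of a shape with exactly two classes is the size of the smaller class minus one. Let $a,a'$ be the least opening and endgame costs of an active shape, with $a=a'=0$ for oblivious rules. Let $b,b'$ be the least opening and endgame costs of a biased shape. Empty minima are $\infty$. Set
\[
A=\max\{a,a'\},\qquad B=\max\{b,b'\},\qquad \theta=\max\Bigl\{A,\ \frac{B}{B+1}\Bigr\},
\]
where the fraction is $1$ if $B=\infty$.
\end{definition}

A biased shape has two different class sizes, so $b\ge1$. For a self-aware rule it is also active, because keeping input $1$ gives $\Delta_\lambda=0$. Hence $a\le b$ and $a'\le b'$ for every rule.

\begin{theorem}[Classification]\label{thm:class}
If $A=\infty$, then $T_R(n)=\infty$. If $A<\infty$ and $R$ is conformist, then
\[
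c\,n^\theta/(\log n)^{\max\{A,1\}}\ \le\ T_R(n)\ \le\ C\,n^\theta\log^2n .
\]
The lower bound also holds for rules that are not conformist.
\end{theorem}

By Markov's inequality and restarting, the upper bound holds with high probability at the cost of one more factor of $\log n$. The table gives some conformist examples, with $h\ge3$ and $r\ge2$.
\begin{center}
\begin{tabular}{l|ccc}
Rule & $A$ & $B$ & $\theta$\\\hline
\voter{} & $0$ & $\infty$ & $1$\\
\maj{h} & $0$ & $1$ & $1/2$\\
\maj{7}, but \voter{} on the shapes $(6,1)$ and $(5,2)$ & $0$ & $2$ & $2/3$\\
$\textsc{Comply}_r$ & $0$ & $r-1$ & $1-1/r$\\
$\textsc{Ignore}_r$ & $r-1$ & $r-1$ & $r-1$
\end{tabular}
\end{center}
The last two rules have $H=r+1$. They choose the larger class on the shape $(r,1)$ and copy a fixed input on all other shapes. Together with Theorem~\ref{thm:class}, they give Theorem~\ref{thm:simple}(a).

\subsection{Drift and Noise in One Round}

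\begin{lemma}[Flow]\label{lem:flow}
For every rule, $\alpha_i(x)-x_i=\sum_{j\ne i}J_{ij}$, where
\begin{equation}\label{eq:flow}
J_{ij}=\sum_{\lambda,r,q}\beta_{\lambda,r}\,\bigl(x_i^rx_j^{q}-x_i^{q}x_j^r\bigr)\sum_{i_1,\dots,i_l}x_{i_1}^{e_1}\cdots x_{i_l}^{e_l}.
\end{equation}
The outer sum is over biased shapes $\lambda=(r,q,e_1,\dots,e_l)$ and pairs $r>q$ of consecutive distinct class sizes of $\lambda$. The inner sum is over distinct colors other than $i,j$. The constant $\beta_{\lambda,r}$ is a positive multiple of $\Delta_\lambda(r)$.
\end{lemma}

\begin{proof}
The inputs of a uniformly random node are independent with distribution $x$, also for self-aware rules. Condition on how often each color occurs among them. The order of the inputs is then uniformly random. Let $r_1>\dots>r_m$ be the distinct multiplicities, and let $n_t$ colors have multiplicity $r_t$. Write $\Delta_t=\Delta_\lambda(r_t)$ and $\Delta_0=0$, and note that $\Delta_m=0$. By symmetry, a given color of multiplicity $r_t$ is chosen with probability
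\[
r_t/H+(\Delta_t-\Delta_{t-1})/n_t .
\]
This is the distribution of a uniformly chosen input, after probability $\Delta_t/(n_tn_{t+1})$ has been moved from each color of multiplicity $r_{t+1}$ to each color of multiplicity $r_t$. Averaging the net transfer from $j$ to $i$ over the inputs gives~\eqref{eq:flow}.
\end{proof}

Clearly $J_{ij}=-J_{ji}$. For a conformist rule, $J_{ij}\ge0$ whenever $x_i\ge x_j$. In particular, conformist rules dominate \voter{}.

Let $I_j$ be the expected number of nodes that switch to color $j$ in one round. Let $\mu_j$ be the expected number that switch to or from $j$.

\begin{lemma}[Noise]\label{lem:noise}
Let $Y_j=n(x'_j-x_j)$. If $x_j\le1/2$ and $i\ne j$, then
\[
\E[(Y_i-Y_j)^2]\ge 2^{-H}I_j\qquad\text{and}\qquad \E[Y_j^2]\ge 2^{-H}\mu_j/3 .
\]
\end{lemma}

\begin{proof}
A node of another color does not see $j$ with probability at least $2^{-H}$. Hence $\Var(Y_j)\ge2^{-H}I_j$. The first claim follows because $Y_i$ and $Y_j$ have nonpositive covariance. The second follows if $I_j\ge\mu_j/3$. Otherwise $|\E Y_j|\ge\mu_j/3$, and $Y_j^2\ge|Y_j|$ since $Y_j$ is an integer.
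\end{proof}

\section{Upper Bound for Conformist Rules}\label{sec:upper}

In this section, the current configuration has $\kappa\ge2$ colors, sorted as $x_1\ge\dots\ge x_\kappa>0$. It is \emph{diffuse} if $x_1\le1/(8H)$. Let $S=\{j:\kappa/2<j\le\kappa\}$. Then $|S|\ge\kappa/2$, and $x_j\le\min\{2/\kappa,1/2\}$ for $j\in S$. We also use that the colors with $x_i\ge1/(2\kappa)$ have total mass at least $1/2$.

The first lemma turns the parameters $A$ and $B$ into estimates. Its proof is in Appendix~\ref{app:rates}.

\begin{lemma}\label{lem:rates}
\begin{enumerate}[(i)]
\item If $A<\infty$, then $\mu_j\ge c\,n\,x_j^{A+1}$ for all $j\in S$.
\item Let $A=0$. Then $I_j\ge c\,nx_j$ if $x$ is diffuse, and also if $j=2$ and $x_2\ge x_1/2$.
\item If the rule is conformist and $B<\infty$, then the following hold with $d=B$ for $i<j\le\kappa$:
\begin{align}
J_{ij}&\ge c\,(x_i-x_j)\,x_ix_j\min\{x_j,1/\kappa\}^{d-1} &&\text{if $x$ is diffuse},\label{eq:diffuse}\\
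J_{1j}&\ge c\,(x_1-x_j)\,x_j^{d+1} &&\text{otherwise}.\label{eq:leader}
\end{align}
\end{enumerate}
\end{lemma}

We state the main estimate for a set of configurations, since Section~\ref{sec:undecidable} needs it in that form.

\begin{proposition}\label{prop:upper}
Fix a rule with $A<\infty$ and a set $\mathcal X$ of configurations. Suppose that for each $x\in\mathcal X$ there are numbers $J_{ij}=-J_{ji}$, nonnegative for $i<j\le\kappa$, with $\alpha_i(x)-x_i=\sum_{j\le\kappa}J_{ij}$. Let $\tau$ be the time to reach consensus or leave $\mathcal X$.
\begin{enumerate}[(a)]
\item $\E\tau=O(n^{\max\{A,1\}}\log^2n)$.
\item If $A=0$ and~\eqref{eq:diffuse} and~\eqref{eq:leader} hold on $\mathcal X$ for a constant $d\ge1$, then $\E\tau=O(n^{d/(d+1)}\log^2n)$.
\end{enumerate}
\end{proposition}

The upper bound of Theorem~\ref{thm:class} follows by letting $\mathcal X$ contain all configurations. Use (b) if $A=0$ and $B<\infty$, and (a) otherwise.

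\begin{proof}
In case (a), set $s=1$ and $T=n^{\max\{A,1\}}$. In case (b), set $s=n^{-1/(d+1)}$ and $T=ns=s^{-d}$. In both cases $s\ge n^{-1/2}$.

We split the process into at most $\log_2n$ phases. A phase that starts with $k$ colors ends when at most $k/2$ remain, or at time $\tau$. On the $k$ coordinates of the phase, define
\[
W(x)=\sum_{i}\log(1+nx_i)-\sum_{i,j}\psi(x_i-x_j),\qquad \psi(z)=\sqrt{z^2+s^2}-s .
\]
The second sum is a smoothed Gini index. Since $0\le\psi(z)\le|z|$, we have $-2k\le W\le k\log(n+1)$. We show that in every round of the phase
\begin{equation}\label{eq:gain}
W(x)-\E W(x')\ge c\kappa/T .
\end{equation}
As $\kappa>k/2$, optional stopping then bounds the expected length of the phase by $O(T\log n)$.

\paragraph{Four sources of progress.}
Expand each summand of $W$ to first order at $x$. The linear terms contribute $\sum_{i<j\le\kappa}J_{ij}(w_i-w_j)$ to the left side of~\eqref{eq:gain}, where
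\[
w_i=-\frac1{x_i+1/n}+2\sum_l\psi'(x_i-x_l).
\]
Each summand of $w_i$ increases with $x_i$, so these contributions are nonnegative. By concavity, so are those of all the remainder terms. We may therefore keep any selection of the following contributions and discard the rest.
\begin{enumerate}[(G1)]
\item \emph{Each $j\in S$ contributes at least $c\,x_j^{A-1}/n$.} Indeed, $z-\log(1+z)\ge\frac14\min\{z^2,1\}$ for $z>-1$. So the remainder of the $j$th logarithm is at least $c\min\{Y_j^2,(nx_j)^2\}/(nx_j)^2$. Now apply Lemma~\ref{lem:noise}, Lemma~\ref{lem:rates}(i), and the truncation bound of Lemma~\ref{lem:truncate} in the appendix.
\item \emph{Each pair $i<j$ with $x_i-x_j\le s$ contributes at least $cI_j/(n^2s)$.} On $[-2s,2s]$ we have $\psi''\ge1/(12s)$. So the remainder is at least $c\min\{(Y_i-Y_j)^2,n^2s^2\}/(n^2s)$. Apply Lemmas~\ref{lem:noise} and~\ref{lem:truncate}, noting that $I_j\le n\le n^2s^2$.
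\item \emph{Each pair with $x_i\ge2x_j>0$ contributes at least $J_{ij}/(6x_j)$.} This comes from the first term of $w_i-w_j$ and $x_j\ge1/n$.
\item \emph{Each pair with $x_i-x_j\ge s$ contributes at least $c\,(j-i)J_{ij}$.} For $i\le l\le j$ we have $\psi'(x_i-x_l)-\psi'(x_j-x_l)\ge\psi'(s/2)>0.4$.
\end{enumerate}

In case (a), (G1) gives~\eqref{eq:gain} because $1/n\le x_j\le1$. In case (b), it does so if $x_j\le s$ for at least half of $S$. We may thus assume that we are in case (b) and that $S'=\{j\in S:x_j>s\}$ has at least $\kappa/4$ elements. In particular, $1/\kappa>s/2$.

\paragraph{Configurations that are not diffuse.}
If $x_j\le x_1/2$ for all $j\in S'$, then (G3) and~\eqref{eq:leader} give $c\sum_{j\in S'}x_j^d\ge c\kappa s^d$. Otherwise $x_2\ge x_1/2$ and $\kappa\le32H$, so a contribution of $c/T$ suffices. If $x_1-x_2\le s$, then (G2) and Lemma~\ref{lem:rates}(ii) give $c/(ns)$. If $x_1-x_2>s$, then (G4) and~\eqref{eq:leader} give $cs\ge cs^d$.

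\paragraph{Diffuse configurations.}
Let $m=\lfloor\kappa/2\rfloor$. Suppose first that $x_m\le1/(4\kappa)$. For $j\in S'$ and $x_i\ge1/(2\kappa)$, we have $x_i\ge2x_j$ and $x_i-x_j>s$. By (G3) and~\eqref{eq:diffuse}, this pair contributes $cx_is^d$. The sum over all such pairs is at least $c\kappa s^d$.

Now suppose that $x_m>1/(4\kappa)$. Since $m\ge4$, we can divide $\{1,\dots,m\}$ into three consecutive blocks of size at least $c\kappa$, with at least two colors in the middle block. If the supports in the middle block differ by at most $s$, then (G2) and Lemma~\ref{lem:rates}(ii) apply to its $c\kappa^2$ pairs. They give $c\kappa/(ns)$ in total. Otherwise, every $i$ in the first block and $j$ in the third satisfy $x_i-x_j>s$ and $j-i\ge c\kappa$. By~\eqref{eq:diffuse}, $J_{ij}\ge cs^d/\kappa^2$, and (G4) gives $c\kappa s^d$ in total. This proves~\eqref{eq:gain}.
\end{proof}

\section{Lower Bound for All Rules}

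We now prove the remaining claims of Theorem~\ref{thm:class}. The parameters $a,b$ limit the speed from the $n$-color configuration, and $a',b'$ limit it from two colors. The first argument extends the lower bounds of~\cite{BCEKMN17,dRSSV26} by keeping track of these parameters.

\paragraph{The opening.}
Start from $n$ colors, and let $\tau$ be the first time some color has more than $L$ nodes, where $3\log n\le L<n$. Before time $\tau$, the probability that a random node sees a given pattern of opening cost $e$, with color $i$ in a given class, is at most $x_i(L/n)^e$. With Lemma~\ref{lem:flow}, this gives
\begin{equation}\label{eq:slow}
|\E Y_i|\le CL(L/n)^b,\qquad \mu_i\le CL(L/n)^a .
\end{equation}
For oblivious rules, the second bound follows from $\mu_i\le(H+1)nx_i$.

Let $z=3\log n/L\le1$. The variable $Y_i$ is a sum of independent variables in $\{0,\pm1\}$ whose second moments sum to $\mu_i$. Hence
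\[
\E e^{zY_i}\le\exp(z\E Y_i+z^2\mu_i)\le e^{\beta},\qquad
\beta=C\bigl((L/n)^b\log n+(L/n)^aL^{-1}\log^2n\bigr).
\]
Optional stopping and a union bound over colors give $\Pr[\tau\le t]\le n\,e^{z+t\beta-zL}$, which is at most $e/n$ for $t\le(\log n)/\beta$. So with high probability the process runs for at least
\[
c\min\bigl\{(n/L)^b,\ L(n/L)^a/\log n\bigr\}
\]
rounds. For finite $a$, the choice $L=3\log n$ gives $c(n/\log n)^a$, since $b\ge a$. For finite $b$, the choice $L=n^{b/(b+1)}$ gives $c\,n^{b/(b+1)}/\log n$.

\paragraph{The endgame.}
Start from two colors, where color $2$ has $L\le n/3$ nodes. Only shapes with at most two classes occur. While color $2$ has fewer than $2L$ nodes, \eqref{eq:slow} therefore holds for $i=2$ with $a',b'$ in place of $a,b$. Stop the process when the support leaves $(0,2L)$, and let
\[
t=c\min\bigl\{(n/L)^{b'},\ L(n/L)^{a'}\bigr\}
\]
for a small $c$. Over $t$ rounds, the total drift is at most $L/2$ and the martingale part has variance at most $L^2/8$. By Chebyshev's inequality, the process is still running with probability at least $1/2$. The choice $L=1$ gives $\Omega(n^{a'})$. The choice $L=\lceil n^{b'/(b'+1)}/4\rceil$ gives $\Omega(n^{b'/(b'+1)})$, also for $b'=\infty$, where the drift is zero.

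Finally, $b=\infty$ implies $b'=\infty$, and $A=\infty$ implies $a'=\infty$. In the latter case, a configuration with two colors never changes. This completes the proof of Theorem~\ref{thm:class}.\qed

\section{Undecidability for General Rules}\label{sec:undecidable}

\begin{theorem}\label{thm:reduction}
There is an algorithm that turns an integer polynomial $D(m_1,\dots,m_r)$ into an oblivious rule with rational probabilities and the following properties. Its sample size is bounded in terms of $r$ and $\deg D$.
\begin{enumerate}[(a)]
\item If $D$ has no zero in $\N_0^r$, the expected consensus time is $O(\sqrt n\log^2n)$ from every configuration.
\item If $D$ has a zero in $\N_0^r$, the expected consensus time from the $n$-color configuration is $e^{\Omega(n)}$. Moreover, from some configuration the consensus time is $e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

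\begin{corollary}\label{cor:undecidable}
There is a constant $H_0$ such that, for oblivious rules with at most $H_0$ samples and rational probabilities, no algorithm distinguishes behavior (a) from behavior (b), and no algorithm decides whether a rule dominates \voter{}.
\end{corollary}

\subsection{Power Sums and the Rules They Define}

A \emph{profile} is a finite vector $x=(x_1,\dots,x_k)$ of nonnegative reals with sum at most $1$. Its \emph{dust} $x_0=1-\sum_{i\ge1}x_i$ stands for many colors of negligible size. Configurations are profiles without dust. For $j\ge2$, let $p_j=\sum_{i\ge1}x_i^j$. A \emph{power-sum polynomial} $P$ is a polynomial in finitely many of the $p_j$ with rational coefficients. At a profile $x$, define
\[
\partial P(z)=\sum_{j\ge2}j\,\frac{\partial P}{\partial p_j}\,z^{j-1},
\]
so that $\partial P(x_i)$ is the derivative of $P$ with respect to $x_i$, and $\partial P(0)=0$.

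Regard a vector $f=(f_0,\dots,f_k)$ as the random variable that equals $f_i$ with probability $x_i$. Write $\langle f,g\rangle=\sum_{i\ge0}x_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$; the Euclidean norm is $\|\cdot\|_2$. Let $X=(0,x_1,\dots,x_k)$, the size of a random node's color, and set
\[
\dd P=\partial P(X)-\E\,\partial P(X).
\]
If $f$ has mean zero and all $|f_i|\le1$, let $x^f$ be the profile with entries $x_i(1+f_i)$. The following facts are proved in Appendix~\ref{app:calculus}. Part (ii) is a form of Glaeser's inequality~\cite{Gla63}.

\begin{lemma}\label{lem:calculus}
From $P$ one can compute a constant $C_P\ge1$, independent of $x$ and $k$, such that:
\begin{enumerate}[(i)]
\item $|P|$ and the entries of $|\dd P|$ are at most $C_P$. The function $P$ is $C_P$-Lipschitz for $\|\cdot\|_2$, and $\partial P$ is $C_P$-Lipschitz on $[0,1]$. Moreover, $|P(x^f)-P(x)-\langle\dd P,f\rangle|\le C_P\|f\|^2$.
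\item If $P\ge0$ on all profiles, then $\|\dd P\|\le2\sqrt{C_PP}$ and $\bigl|\sqrt{P(x^f)}-\sqrt{P(x)}\bigr|\le3\sqrt{C_P}\,\|f\|$.
\end{enumerate}
In addition, $\|\dd p_2\|\le1$ always, and $\|\dd p_2\|^2\ge1/250$ if $0.6\le p_2\le0.9$.
\end{lemma}

The next lemma implements a replicator map by proportional imitation~\cite{Sch98}.

\begin{lemma}\label{lem:realize}
Let $\phi(z)$ be a polynomial in $z,p_2,p_3,\dots$ with rational coefficients whose absolute values sum to at most $1/2$. One can construct an oblivious rule with rational probabilities such that
\[
\alpha_i(x)=x_i\Bigl(1+\phi(x_i)-\sum_jx_j\phi(x_j)\Bigr).
\]
Its sample size depends only on the monomials of $\phi$.
\end{lemma}

\begin{proof}
Sample two candidates. The support of a candidate's color is the probability that a fresh sample agrees with it, and $p_j$ is the probability that $j$ fresh samples agree. Replace every factor of every monomial by such an indicator, with fresh samples each time. This gives unbiased estimates $\hat\phi_1,\hat\phi_2\in[-\frac12,\frac12]$ of $\phi$ at the two supports. Adopt the first candidate with probability $(1+\hat\phi_1-\hat\phi_2)/2$, and the second otherwise. Then $\alpha_i(x)=x_i\sum_jx_j(1+\phi(x_i)-\phi(x_j))$.
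\end{proof}

\subsection{Encoding Integers by Numbers of Colors}

\begin{lemma}\label{lem:encode}
From $D$ one can compute power-sum polynomials $U$ and $V$ that are nonnegative on all profiles and satisfy the following.
\begin{enumerate}[(i)]
\item If $D$ has no zero in $\N_0^r$, then $U\ge V$ on all profiles.
\item Otherwise, there is a profile $x^\circ$ with positive dust at which $p_2=0.81$ and $U=0<V$.
\end{enumerate}
Their degrees, and the indices of the $p_j$ involved, are bounded in terms of $r$ and $\deg D$.
\end{lemma}

\begin{proof}
If $D(0)=0$, replace $D$ by $m_1-1$. Thus any zero of $D$ is a nonzero vector. The intended profile has one large entry and $m_l$ entries of size $l\sigma$ for $l=1,\dots,r$. We define the unit $\sigma$ and the large entry $\ell$ from the power sums:
\[
\sigma=25r\,(0.9^3-p_3),\qquad
\chi(z)=z^2\prod_{l=1}^r(z-l\sigma),\qquad
\chi_e=\sum_{i\ge1}x_i^e\chi(x_i),\qquad \ell=\frac{\chi_1}{\chi_0}.
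\]
For $l=1,\dots,r$, let
\[
L_l(z)=\frac{z}{l\sigma}\cdot\frac{z-\ell}{l\sigma-\ell}\prod_{l'\ne l}\frac{z-l'\sigma}{(l-l')\sigma},
\]
and set
\[
M_l=\sum_{i\ge1}\bigl(3L_l(x_i)^2-2L_l(x_i)^3\bigr),\qquad
E=\sum_{l=1}^r\sum_{i\ge1}L_l(x_i)^2\bigl(1-L_l(x_i)\bigr)^2 .
\]
Every summand is divisible by $x_i^2$. So $M_l$ and $E$ are rational functions of the $p_j$ with $j\ge2$. Their denominators divide a power of $\Pi=\sigma\chi_0\prod_l(l\sigma\chi_0-\chi_1)$.

For every real $t$, the number $3t^2-2t^3$ is within $8t^2(1-t)^2$ of $0$ or of $1$. For $t\le1/2$ this is the inequality $3-2t\le8(1-t)^2$, and $t\mapsto1-t$ gives the other case. Hence, at any profile with $\Pi\ne0$, some $m\in\N_0^r$ satisfies $\|M-m\|_1\le8E$.

Compute an integer $K\ge1$ such that $|D(M)-D(m)|\le K(1+\|M\|_2^2)^{\deg D}\|M-m\|_1$ for all real vectors with $\|M-m\|_1\le1$. Let
\[
F=4D(M)^2+16K(1+\|M\|_2^2)^{\deg D}E .
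\]
If $F<1$, then $|D(M)|<1/2$ and $|D(M)-D(m)|<1/2$, so the integer $D(m)$ is zero. Let $V$ be an even power of $\Pi$, large enough that $U=VF$ is a polynomial divisible by $\Pi$. Both are nonnegative, and both vanish where $\Pi=0$. This proves (i).

For (ii), let $D(m)=0$, and put $\Sigma=\sum_l l\,m_l\ge1$. For $0<t\le t^*=1/(20r\Sigma)$, take $m_l$ entries of size $lt$ for each $l$, and one further entry $y$ chosen so that $p_2=0.81$. The small entries have total mass at most $1/20$. Hence $0.89\le y\le0.9$, and the dust is positive. Moreover,
\[
0.9^3-p_3=\sum_{i\ge1}x_i^2(0.9-x_i)\ge0.8\,t^2\Sigma ,
\]
and the left side is $O(t^2)$ as $t\to0$. So $\sigma/t$ tends to $0$ with $t$, and it is at least $1$ at $t^*$. By continuity, $\sigma=t$ for some $t$. At that profile, $\chi$ vanishes on the small entries and $\chi(y)>0$. Therefore $\ell=y$, $\Pi\ne0$, $M=m$, and $E=0$. It follows that $U=0<V$.
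\end{proof}

\subsection{The Rule}

For a small rational $\eta>0$, let
\[
Q=U-V,\qquad u=p_2-0.81,\qquad \Phi=\frac{u^3}{3}+\eta\,uQ .
\]
We call the set $\{u=0\}$ the \emph{gate}. Note that $\Phi=0$ on the gate, and that
\begin{equation}\label{eq:dphi}
\dd\Phi=(u^2+\eta Q)\,\dd u+\eta u\,\dd Q .
\end{equation}
The rule is obtained from Lemma~\ref{lem:realize} with $\phi=\eps\,\partial\Phi$. Its expected step is
\[
\alpha(x)=x^{\eps\,\dd\Phi},
\]
and we use this formula on all profiles. It is a step of gradient ascent for $\Phi$ in the Shahshahani metric~\cite{HS98}.

Below, ``for small $\eta$'' always refers to a threshold that is computable from $C_U$, $C_V$ and $C_Q$. No threshold depends on whether $D$ has a zero. After fixing $\eta$, we choose a rational $\eps\le0.1$ so small that Lemma~\ref{lem:realize} applies and $\eps C_\Phi\le0.01$. Then $\alpha$ multiplies each entry by a factor in $[0.99,1.01]$, and Lemma~\ref{lem:calculus}(i) gives
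\begin{equation}\label{eq:ascent}
\Phi(x^{t\,\dd\Phi})\ge\Phi(x)+\tfrac t2\|\dd\Phi\|^2\qquad(0\le t\le\eps).
\end{equation}

The next two lemmas describe the rule away from the gate and near it.

\begin{lemma}\label{lem:away}
If $|u|\ge0.04$, then $\partial\Phi$ has slope at least $0.003$ on $[0,1]$, and $u(\alpha(x))\ge u(x)$.
\end{lemma}

\begin{proof}
We have $\partial\Phi(z)=2(u^2+\eta Q)z+\eta u\,\partial Q(z)$, whose slope is at least $0.0032-3\eta C_Q$. This gives the first claim for small $\eta$. Since $p_2$ is convex, every profile satisfies
\begin{equation}\label{eq:convex}
u(\alpha(x))-u(x)\ge\eps\langle\dd u,\dd\Phi\rangle .
\end{equation}
Here the inner product is the covariance of two increasing functions of $X$, so it is nonnegative.
\end{proof}

\begin{lemma}\label{lem:near}
Let $w=0$ if $D$ has no zero, and $w=\sqrt{2\eta V}$ otherwise. Put $\Gamma=u+w$. If $0.6\le p_2(x)\le0.9$, then
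\[
\Gamma(\alpha(x))-\Gamma(x)\ge\eps\,\|\dd u\|^2\,(0.9u^2-0.55w^2).
\]
\end{lemma}

\begin{proof}
Let $(U_0,V_0)$ be $(Q,0)$ if $D$ has no zero, and $(U,V)$ otherwise. In both cases $Q=U_0-V_0$, where $U_0,V_0\ge0$ on all profiles, and $w=\sqrt{2\eta V_0}$. Let $G=u^2+\eta U_0+\eta V_0$. In this proof, $C$ is computable from $C_U,C_V,C_Q$. By Lemma~\ref{lem:calculus}(ii),
\[
\|\eta u\,\dd Q\|\le C\eta|u|\bigl(\sqrt{U_0}+\sqrt{V_0}\bigr)\le C\sqrt\eta\,G .
\]
So $\|\dd\Phi\|\le CG$ by~\eqref{eq:dphi}. By Lemma~\ref{lem:calculus}(ii) again, the step changes $w$ by at most $C\eps\sqrt\eta\,G$. With~\eqref{eq:dphi} and~\eqref{eq:convex} we obtain
\[
\Gamma(\alpha(x))-\Gamma(x)\ge\eps\bigl((u^2+\eta U_0-\eta V_0)\|\dd u\|^2-C\sqrt\eta\,G\bigr).
\]
For small $\eta$ we have $C\sqrt\eta\le0.1\|\dd u\|^2$, and the claim follows.
\end{proof}

\subsection{Analysis without a Solution: Proof of Theorem~\ref{thm:reduction}(a)}

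By Lemmas~\ref{lem:away} and~\ref{lem:near} and Jensen's inequality, $p_2$ is a submartingale. Where $|u|\ge0.04$, the rule has the flow
\[
J_{ij}=\eps x_ix_j\bigl(\partial\Phi(x_i)-\partial\Phi(x_j)\bigr)\ge0.003\,\eps\,x_ix_j(x_i-x_j)\qquad(x_i\ge x_j).
\]
So Proposition~\ref{prop:upper}(b) applies there with $d=1$. It remains to cross the gate.

\begin{lemma}\label{lem:cross}
If $D$ has no zero, the process leaves $\{0.6\le p_2\le0.9\}$ in $O(n^{1/3})$ expected rounds.
\end{lemma}

\begin{proof}
Let $\xi=x'-\alpha(x)$ and $Z=u(x')-u(\alpha(x))=2\sum_i\alpha_i(x)\xi_i+\|\xi\|_2^2$. Then $\E Z\ge0$ and $|Z|\le2\|\xi\|_2$. By~\eqref{eq:conc} in the appendix, $\E Z^2\le4/n$ and $\E|Z|^3=O(n^{-3/2})$. The linear part of $Z$ has variance $\|\dd u\|^2/n$, evaluated at $\alpha(x)$. Hence $\E Z^2\ge c/n$ if $0.6\le p_2(\alpha(x))\le0.9$.

Let $s=Kn^{-1/3}$ for a large constant $K$, and let $g(v)=\arctan(v-1)$. Write $v=u(x)/s$ and $\bar v=u(\alpha(x))/s$. Lemma~\ref{lem:near} gives $\bar v\ge v+c_1sv^2$ with $c_1=\eps/300$. By Taylor's theorem,
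\[
\E\,g\bigl(u(x')/s\bigr)\ge g(\bar v)+\frac{g''(\bar v)\,\E Z^2}{2s^2}-O(n^{-1/2}).
\]
The middle term is always at least $-2s/K^3$. There are three cases.
\begin{itemize}
\item If $|v|\ge1/4$, then $g'\ge1/(52v^2)$ on $[v,v+c_1sv^2]$, because $s|v|\le1$. So $g(\bar v)-g(v)\ge c_1s/52$, which is at least $4s/K^3$ for large $K$.
\item If $|v|<1/4$ and $\bar v>1/2$, then $g(\bar v)-g(v)\ge c$.
\item If $|v|<1/4$ and $\bar v\le1/2$, then $g(\bar v)\ge g(v)$ and $g''(\bar v)\ge c$. The middle term is then at least $cs/K^3$.
\end{itemize}
In each case the bounded function $g(u/s)$ has drift $\Omega(n^{-1/3})$. Optional stopping proves the lemma.
\end{proof}

From any configuration, run three stages. First wait until $p_2>0.77$. Then wait until $p_2\notin[0.6,0.9]$. By the submartingale property, $p_2>0.9$ at that time with probability at least $0.4$. In that case, wait until consensus or until $p_2<0.85$. Consensus comes first with probability at least $1/3$. By Proposition~\ref{prop:upper} and Lemma~\ref{lem:cross}, the stages take $O(\sqrt n\log^2n)$ expected rounds. We start again after a failure, and the expected number of attempts is constant.\qed

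\subsection{Analysis with a Solution: Proof of Theorem~\ref{thm:reduction}(b)}

We find an orbit that starts from almost pure dust, show that it ends in a trap, and bound the probability that the process follows it.

\begin{lemma}[Orbit]\label{lem:orbit}
There is a profile $y$ with $u(y)<0<\Phi(y)$ and the following property. For every $\delta>0$, there are $t\ge0$ and a profile $z$ with $\sum_{i\ge1}z_i\le\delta$ such that $\alpha^t(z)=y$.
\end{lemma}

\begin{proof}
Take $x^\circ$ from Lemma~\ref{lem:encode}, and let $\beta=\sqrt{V(x^\circ)}\in(0,\sqrt{C_V}]$. For $0\le t\le1/4$, the profile $(x^\circ)^{-t\,\dd u}$ has $u\le-t(1-t)/250$. So for small $\eta$ there is $t=O(\sqrt\eta\,\beta)$ for which $u=-1.5\sqrt\eta\,\beta$. Call this profile $y$. Its dust is positive. By Lemma~\ref{lem:calculus}(ii),
\[
U(y)=O(\eta\beta^2),\qquad V(y)=\beta^2\bigl(1\pm O(\sqrt\eta)\bigr),
\]
with computable constants that do not depend on $x^\circ$. Hence, for small $\eta$,
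\[
\Phi(y)=|u|\,\eta\beta^2\bigl(1-\tfrac34\pm O(\sqrt\eta)\bigr)>0,\qquad
\Gamma(y)=\sqrt\eta\,\beta\bigl(\sqrt2-1.5\pm O(\sqrt\eta)\bigr)<0 .
\]

Let $y$ have $k$ entries. On the simplex with coordinates $x_0,\dots,x_k$, the map $\alpha$ is continuous and sends every face into itself. Such a map has degree one and is onto. So there are profiles $y=y^0,y^1,y^2,\dots$ with $\alpha(y^{t+1})=y^t$.

Suppose that $0.6\le p_2(x)\le0.9$. Lemma~\ref{lem:near} has two consequences.
\begin{itemize}
\item If $\Gamma(x)\ge0$, then $\Gamma(\alpha(x))\ge0$. Indeed, if $u\le-0.8w$, the increment of $\Gamma$ is nonnegative. Otherwise $\Gamma(x)\ge0.2w$, and the increment is at least $-\eps w^2\ge-0.2w$, as $w\le1$ for small $\eta$.
\item If $\Gamma(x)<0$, then $w<|u|$ and $|\Gamma(x)|\le|u|$. So the increment is at least $c\,\Gamma(x)^2$.
\end{itemize}
If $\Gamma(y^t)<0$ and $p_2(y^t)\ge0.7$, then $p_2(y^t)<0.81$, and so $0.6\le p_2(y^{t+1})\le0.9$. By the two consequences and induction, $\Gamma(y^{t+1})\le\Gamma(y^t)-c\,\Gamma(y)^2$ as long as $p_2$ has stayed at least $0.7$. Since $\Gamma\ge-1$, some $y^t$ has $p_2<0.7$.

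Its predecessor $y^{t+1}$ then has $p_2<0.72$, so Lemma~\ref{lem:away} gives $p_2(y^{t+1})\le p_2(y^t)$. The same holds at all later indices. At such profiles, $\E\,\partial\Phi(X)\ge0.003\,\E X=0.003\,p_2$, so the dust satisfies
\[
y^t_0\le y^{t+1}_0\bigl(1-0.003\,\eps\,p_2(y^{t+1})\bigr).
\]
The dust is positive and at most $1$. Therefore $\sum_tp_2(y^t)<\infty$. As $k$ is fixed, $\sum_{i\ge1}y^t_i\to0$.
\end{proof}

\begin{lemma}[Trap]\label{lem:trap}
There are $\varphi\in(0,\Phi(y))$ and $c_0>0$ such that, from every configuration in $\mathcal T=\{u<0,\ \Phi\ge\varphi\}$, the next configuration lies in $\mathcal T$ with probability at least $1-e^{-c_0n}$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of infinite sequences $x_1\ge x_2\ge\dots\ge0$ with sum at most $1$. It is compact in the product topology. Each $p_j$ is continuous on $\mathcal K$, since $x_i\le1/i$ and $j\ge2$. The variance $\|\dd\Phi\|^2$ is a polynomial in the $p_j$, so it is continuous too.

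Call $x\in\mathcal K$ critical if $\|\dd\Phi\|=0$. We claim that the values of $\Phi$ at critical points form a null set. At such a point, $\partial\Phi$ takes one value on all positive entries, and this value is $0$ if there is dust. If there are exactly $k$ positive entries, then $x$ is a critical point of $\Phi$ as a function on $\mathbb R^k$ or on the hyperplane $\sum_ix_i=1$. If there are infinitely many, they take infinitely many values. Then the polynomial $\partial\Phi$ is constant, hence zero, and we are at a critical point of $\Phi$ as a function of the variables $p_j$. Sard's theorem, applied to these countably many polynomials, proves the claim.

Choose $\varphi\in(0,\Phi(y))$ outside this null set. By compactness, there is $\rho>0$ such that $\Phi+\frac\eps2\|\dd\Phi\|^2\ge\varphi+\rho$ wherever $\Phi\ge\varphi$.

Let $x\in\mathcal T$. By~\eqref{eq:ascent}, $\Phi\ge\varphi$ on the segment from $x$ to $\alpha(x)$, and $\Phi(\alpha(x))\ge\varphi+\rho$. By~\eqref{eq:conc}, $\|x'-\alpha(x)\|_2\le\rho/C_\Phi$ with probability at least $1-e^{-c_0n}$. In that case, $\Phi\ge\varphi$ also on the segment from $\alpha(x)$ to $x'$. Since $\Phi=0$ on the gate, neither segment meets it. So $x'\in\mathcal T$.
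\end{proof}

The set $\mathcal T$ does not contain consensus. From $\mathcal T$, the expected consensus time is therefore at least $e^{c_0n}$, and the time is at least $e^{c_0n/2}$ with probability $1-e^{-\Omega(n)}$. For large $n$, the set $\mathcal T$ contains configurations: round $y$ and split its dust into singletons. It remains to enter $\mathcal T$ from $n$ colors.

Fix $\delta=\min\{0.01,c_0/16\}$. Take $z=(z_1,\dots,z_k)$ and $t$ from Lemma~\ref{lem:orbit}, dropping any zero entries. Let $t_0=\lceil\log_2n\rceil$. For $s=0,\dots,t_0$, we require that at time $s$
\begin{itemize}
\item each color $i\le k$ has exactly $\lceil nz_i2^{s-t_0}\rceil$ nodes, and
\item each other color has at most $1.2^s\log^2n$ nodes.
\end{itemize}
This holds at time $0$. Suppose that it holds at time $s<t_0$. Let $n_i$ be the counts required at time $s+1$, and let $N=\sum_in_i\le2\delta n$. Since $0.99\,n_i/2\le n\alpha_i\le1.01\,n_i$, these counts occur with probability
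\[
\frac{n!}{(n-N)!}\prod_{i\le k}\frac{\alpha_i^{n_i}}{n_i!}\Bigl(1-\sum_{i\le k}\alpha_i\Bigr)^{n-N}
\ \ge\ \prod_{i\le k}\Bigl(\frac{n\alpha_i}{2n_i}\Bigr)^{n_i}e^{-2.02N}\ \ge\ e^{-4N}.
\]
Given these counts, each other color has a binomial count whose mean is at most $1.1$ times its current count. By Chernoff's bound and a union bound, the second requirement holds with conditional probability at least $1/2$. The values of $N$ sum to at most $2\delta n+kt_0$. So all requirements hold with probability at least $e^{-8\delta n-O(\log n)}$.

On this event, at time $t_0$ the first $k$ fractions are $z_i+o(1)$, and all other colors have $o(n)$ nodes. Those colors contribute $o(1)$ to each $p_j$, so they act as dust. By~\eqref{eq:conc} and continuity, with probability $1-o(1)$ the next $t$ rounds follow the orbit of $z$ up to $o(1)$, and the other colors stay of size $o(n)$. The power sums are then within $o(1)$ of those of $y$, so the process is in $\mathcal T$. The expected consensus time is thus at least $e^{c_0n-8\delta n-O(\log n)}=e^{\Omega(n)}$.\qed

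\subsection{Proof of Corollary~\ref{cor:undecidable}}

By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat93}, there is an integer polynomial $D(e,m_1,\dots,m_r)$ for which no algorithm decides, given $e\in\N_0$, whether $D(e,\cdot)$ has a zero in $\N_0^r$. Theorem~\ref{thm:reduction} turns these instances into rules of bounded sample size. This proves the first claim.

For the second, apply Lemma~\ref{lem:realize} to $\phi(z)=\eps Qz$ with a small rational $\eps>0$. The resulting rule has
\[
\alpha_i(x)=x_i\bigl(1+\eps Q\,(x_i-p_2)\bigr).
\]
If there is no zero, then $Q\ge0$. The flow $\eps Q\,x_ix_j(x_i-x_j)$ then goes from smaller to larger colors, so the rule dominates \voter{}. If there is a zero, then for large $n$ some configuration has power sums close to those of $x^\circ$. There $Q<0$ and $\Var X>0$. As $|\eps Q|\le1/2$,
\[
p_2(\alpha(x))\le p_2(x)+(2\eps Q+\eps^2Q^2)\Var X<p_2(x).
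\]
Since $p_2$ is monotone under majorization~\cite{MOA11}, $\alpha(x)$ does not majorize $x$.\qed

\section{Conclusion \& Future Work}

Comparing a rule with \voter{} one shape at a time is a finite test, and Theorem~\ref{thm:class} gives the exponent of every rule that passes it. Comparing their expected steps on all configurations is undecidable, and so is the speed of a general rule. Several questions remain.

\paragraph{Between the two classes.}
Suppose a rule is promised to dominate \voter{} but need not be conformist. Proposition~\ref{prop:upper} does not determine its speed. We do not know whether such a rule always has an exponent, or whether that exponent can be computed.

\paragraph{Typical runs and few colors.}
From the $n$-color configuration, Theorem~\ref{thm:reduction}(b) concerns the expected time. It does not show that a typical run is slow. The encoding also uses an unbounded number of colors. We leave open whether undecidability holds for typical runs from that start, or for a fixed number of colors.

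\paragraph{Finer bounds.}
The bounds in Theorem~\ref{thm:class} differ by logarithmic factors and concern the worst initial configuration. It would be useful to close this gap and to find the dependence on the initial number of colors.

\appendix

\section{Auxiliary Tools and Remaining Proofs}

\subsection{Tools from Probability}

Given $x$, the nodes update independently, and one node changes $x'$ by at most $\sqrt2/n$ in Euclidean norm. Summing variances and applying McDiarmid's bounded differences inequality gives, for $t\ge0$,
\begin{equation}\label{eq:conc}
\E\|x'-\alpha(x)\|_2^2\le\frac1n,\qquad
\Pr\bigl[\|x'-\alpha(x)\|_2\ge n^{-1/2}+t\bigr]\le e^{-nt^2}.
\end{equation}

\begin{lemma}\label{lem:truncate}
Let $Y$ be a sum of independent variables in $[-2,2]$, and let $L\ge1$. Then $\E\min\{Y^2,L\}\ge c\min\{\E Y^2,L\}$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
Let $v=\E Y^2$. The fourth central moment of $Y$ is at most $3v^2+16v$, and $(\E Y)^4\le v^2$. So $\E Y^4\le128(v^2+v)$. With $K=256(v+1)$, we get $\E\min\{Y^2,K\}\ge v-\E Y^4/K\ge v/2$. Hence
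\[
\E\min\{Y^2,L\}\ge\min\{1,L/K\}\,v/2\ge c\min\{v,L\}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rates}}\label{app:rates}

If $x$ is diffuse, the colors with $x_i\ge1/(2\kappa)$ have mass at least $1/4$ even after any $H$ of them are removed. Suppose some classes of a pattern already have colors, and the others have sizes $e_1,\dots,e_l$. Choosing distinct unused colors for them one at a time gives
\begin{equation}\label{eq:fill}
\sum_{i_1,\dots,i_l}x_{i_1}^{e_1}\cdots x_{i_l}^{e_l}\ge c\,\kappa^{-\sum_t(e_t-1)} .
\end{equation}
Recall also that the inputs of a uniformly random node are independent with distribution $x$.

\emph{Part (i).} Under an oblivious rule, a node of color $j$ loses it with probability at least $2^{-H}$. Now let the rule be self-aware. If $x$ is diffuse, take a pattern of opening cost $a$ on which the node may switch, and give color $j$ to the node's own class. By~\eqref{eq:fill} and $1/\kappa\ge x_j/2$, such inputs have probability at least $cx_j^{a+1}$. If $x$ is not diffuse, take a two-class pattern of endgame cost $a'$ on which the node may switch. Give color $j$ to a smallest class and color $1$ to the other. These inputs have probability at least $cx_j^{a'+1}$. In both cases the switch involves $j$.

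\emph{Part (ii).} Let $x$ be diffuse. Since $a=0$, some sampled input is chosen with positive probability when all inputs are distinct. Give that input color $j$ and apply~\eqref{eq:fill}. For an oblivious rule, note also that at least half of the nodes have a color other than $j$. This gives $I_j\ge cnx_j$.

If $x$ is not diffuse and $x_2\ge x_1/2$, then $x_1,x_2\ge c$. A node of color $1$ switches to $2$ with probability at least $c$. Under an oblivious rule, it does so when all its samples have color $2$. Under a self-aware rule, it may do so on a two-class pattern of an active shape. Hence $I_2\ge cn$.

\emph{Part (iii).} For $i<j$, all terms of~\eqref{eq:flow} are nonnegative. Each biased shape has a term with $\beta_{\lambda,r}>0$, and
\[
x_i^rx_j^q-x_i^qx_j^r\ge(x_i-x_j)\,x_i^{r-1}x_j^q .
\]
In the diffuse case, keep such a term for a shape of opening cost $b$, and apply~\eqref{eq:fill}. Since $(r-2)+(q-1)+\sum_t(e_t-1)=b-1\le B-1$, this gives~\eqref{eq:diffuse}. Otherwise, keep the term of a biased two-class shape with $q=b'+1$. As $x_1\ge c$ and $b'\le B$, this gives~\eqref{eq:leader}.\qed

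\subsection{Proof of Lemma~\ref{lem:calculus}}\label{app:calculus}

On profiles, $0\le p_j\le1$, the gradient of $p_j$ has Euclidean norm at most $j$, and its Hessian has operator norm at most $j^2$. The chain rule gives computable bounds on $P$, its gradient and its Hessian that do not depend on $k$. The coefficients of $\partial P$ are bounded in the same way. Part (i) follows from Taylor's theorem and $\|x^f-x\|_2\le\|f\|$.

For (ii), apply (i) with $f=-\dd P/(2C_P)$. This gives
\[
0\le P(x^f)\le P(x)-\|\dd P\|^2/(4C_P),
\]
which is the first claim. For general $f$, put $t=\sqrt{C_P}\,\|f\|$. Then $|P(x^f)-P(x)|\le2t\sqrt{P(x)}+t^2$. If $\sqrt{P(x)}\le t$, both square roots in the second claim are at most $2t$. Otherwise, divide by $\sqrt{P(x^f)}+\sqrt{P(x)}$ to get the bound $3t$.

Finally, $\|\dd p_2\|^2=4\Var X\le1$. If $p_2\ge0.6$, the largest entry $x_1$ is at least $0.6$, and every other value of $X$ is at most $0.4$. Also $1-x_1\ge(1-p_2)/2$. For $p_2\le0.9$, this gives $4\Var X\ge4x_1(1-x_1)(0.2)^2\ge0.0048$.\qed

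\end{document}
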